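# A Short Elementary Analysis of a Mismatch-Resistant Compression Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Tang gave a model-driven lossless code that decodes correctly whenever the encoder's and decoder's token probabilities differ by less than a prescribed factor. Their length guarantee rests on one estimate: the longest prefix that a given string shares with any of $n$ independent uniform binary strings has expected length at most $\log_2 n+0.33276+o(1)$. They obtain the constant by a numerical search over a continuous parameter, while the classical proofs use Fourier or complex analysis. We prove it with the Cauchy–Schwarz inequality and a sum of nine fractions. The argument gives upper and lower bounds for every $n\ge1$. We also include a short proof of correct decoding, so that both of their propositions are established in full.

## I. Introduction

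This work gives a simpler proof of the guarantees that Hu and Tang [1] established for lossless compression under prediction mismatch.

### A. Model-Driven Compression and Prediction Mismatch

A model-driven compressor uses a next-token predictor to give short descriptions to likely tokens. When the predictor is a large neural network, two machines may compute slightly different probabilities from the same context, and an ordinary entropy coder then fails.

The algorithm of [1] sends a coarse range for the probability of the token, followed by enough bits of its label to separate it from every token the decoder might consider. Its analysis consists of two propositions. The first says that decoding succeeds under bounded mismatch. The second counts the label bits needed when the labels are random, and it contains nearly all of the difficulty.

### B. Previous Work

Coding with multiplicatively close distributions and shared random labels was studied earlier by Juba, Kalai, Khanna and Sudan [2]. Adler and Tang [3], [4] treat mismatch with a different algorithm, based on arithmetic coding.

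The quantity in the second proposition of [1] is the expected maximum of $n$ geometric random variables. The proof there splits a series into three ranges, bounds each one, and passes to a limit. It then checks a 61-term expression numerically as a parameter ranges over $(1/2,1]$.

The same expectation is classical in the study of digital search trees, where it is evaluated by complex analysis [5], [6]. The simplest earlier proofs we know are those of Janson [7, Examples 2.7 and 4.3] and Eisenberg [8]. They view the maximum, or its limit, as a rounded continuous variable and expand the rounding error in a Fourier series. The limiting coefficients are values of the gamma function on the imaginary axis, which can be estimated from $|\Gamma(it)|^2=\pi/(t\sinh\pi t)$. This shows that the expectation is $\log_2 n+0.332746\ldots+o(1)$ plus a nonconstant oscillation of amplitude below $1.6\cdot10^{-6}$. In particular, the limit written in [1] must be read as a limit superior.

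### C. Main Contributions

Our contribution is a proof of the length estimate by elementary calculus. We keep the rounding viewpoint of [7], [8], but bound the rounding error all at once by Cauchy–Schwarz. The resulting integral does not depend on the phase of the oscillation, so only a single number has to be bounded. No Fourier series, gamma function, limiting distribution or numerical search is needed. The remaining arithmetic is displayed in full and uses the standard decimal values of $1/\ln2$ and Euler's constant.

Controlling the distance from uniform by a collision probability and Cauchy–Schwarz is a familiar device, used for example in the leftover hash lemma [9]. The near-uniformity that we use it to prove is also known, from [7] and from work on Benford's law [10]. We claim only the simpler proof.

Section II gives the setting. Section III gives the algorithm and a condensed form of the correctness argument of [1]. Section IV proves the length estimate, and Section V shortens the bucket calculation that [1] carries out in a continuous power-law model. No proof depends on a result from the references.

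### D. Notation

We write $\log$ for the base-2 logarithm, $\ln$ for the natural logarithm, and $\{t\}=t-\lfloor t\rfloor$ for the fractional part. Entropy is $H[\cdot]$ and differential entropy is $h[\cdot]$.

Let $H_n=1+\frac12+\dots+\frac1n$ and let $\gamma$ be Euler's constant. Since $H_n-\ln n$ decreases to $\gamma$ and $H_{n-1}-\ln n$ increases to $\gamma$,
$$0<H_n-\ln n-\gamma<1/n. \tag{1}$$

For binary strings we follow [1]: $a[j]$ is the $j$th bit of $a$, $a[1:j]$ is its prefix of length $j$, a bar denotes negation, $a\oplus b$ is concatenation, and $a\star b$ is the length of the longest common prefix.

## II. Problem Setting and Mismatch Assumptions

The message is a sequence $x_1,\dots,x_M$ over a finite alphabet $\mathcal X$. From the context $x_1,\dots,x_{i-1}$, the encoder computes a distribution $p$ on $\mathcal X$ and the decoder computes a distribution $p'$. The assumption of [1] is that, for a known $c>1$ and at every step,
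$$p(x)/c<p'(x)<c\,p(x)\qquad\text{for all }x\in\mathcal X. \tag{2}$$
In particular, all probabilities are positive.

## III. Algorithm

Besides $c$, the two parties share:

- a partition of $(0,1]$ into *buckets* $r=(r_-,r_+]$;
- a prefix-free binary code $A$ for the buckets;
- distinct infinite binary strings $B(x)$, $x\in\mathcal X$, called *longforms*.

A table of fixed-length longforms is covered by padding its entries with zeros.

### A. Encoder

At step $i$, let $r$ be the bucket containing $p(x_i)$, and put
$$U_i=\{x\ne x_i:\ r_-/c^2<p(x)<c^2r_+\},\qquad m_i=\max_{x\in U_i}B(x)\star B(x_i),$$
with $m_i=-1$ if $U_i$ is empty. The encoder appends
$$y_i=A(r)\oplus B(x_i)[1:m_i+1]\oplus\overline{B(x_i)[m_i+2]}. \tag{3}$$

### B. Decoder and Correctness Proof

While unread bits remain, the decoder reads a codeword $A(r)$. Let $Z_i$ be the rest of its input, and put
$$\hat U_i=\{x:\ r_-/c<p'(x)<c\,r_+\}.$$
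It outputs the token $\hat x_i\in\hat U_i$ that maximizes $B(x)\star Z_i$. It then discards $Z_i$ up to and including the first bit that disagrees with $B(\hat x_i)$.

**Proposition 1.** *Under (2), for any choice of the shared parameters, $x_i$ is the unique maximizer at every step and the decoder recovers the message.*

*Proof.* Suppose inductively that the decoder has output $x_1,\dots,x_{i-1}$ and consumed exactly $y_1,\dots,y_{i-1}$. It then has the correct context, and it reads the correct bucket because $A$ is prefix-free. By (2),
$$x_i\in\hat U_i\subseteq U_i\cup\{x_i\}.$$
By (3), $Z_i$ first differs from $B(x_i)$ at position $m_i+2$. For $x\in U_i$, the string $B(x)$ differs from $B(x_i)$ at an earlier position, so it differs from $Z_i$ there too. Hence the decoder outputs $x_i$ and consumes exactly $y_i$. Every $y_i$ is nonempty, so it stops after exactly $M$ steps. ∎

## IV. Performance Analysis

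Since $|y_i|=|A(r)|+m_i+2$, the task is to estimate $m_i$ for random longforms. The following statement contains Proposition 2 of [1], with an explicit error term and a lower bound.

**Proposition 2.** *Let $b$ be an infinite binary string, and let $b_1,\dots,b_n$ be $n\ge1$ uniformly random infinite binary strings, independent of each other and of $b$. Put $\eta=\max_j b\star b_j$. Then*
$$0.33273-\frac3n<\mathbb E[\eta]-\log n<0.33276+\frac3n .$$
*In particular, $\mathbb E[\eta]=\log n+\Theta(1)$ and $\limsup_{n\to\infty}(\mathbb E[\eta]-\log n)\le0.33276$.*

The proof uses one lemma. Set $\varepsilon=1.3\cdot10^{-5}$.

**Lemma 1.** *If $W$ is exponentially distributed with any rate $a>0$, then $\big|\mathbb E[\{\log W\}]-\tfrac12\big|<\varepsilon$.*

*Proof.* The density of $\log W$ is $f(t)=(\ln2)\,ue^{-u}$, where $u=a2^t$. So $\{\log W\}$ has density $g(t)=\sum_{k\in\mathbb Z}f(t+k)$ on $[0,1)$. By Cauchy–Schwarz,
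$$\Big(\mathbb E[\{\log W\}]-\tfrac12\Big)^2=\Big(\int_0^1\big(t-\tfrac12\big)\big(g(t)-1\big)\,dt\Big)^2\le\frac1{12}\Big(\int_0^1g^2-1\Big). \tag{4}$$
Since $g$ is 1-periodic, all terms are nonnegative, and $f(t)\,dt=e^{-u}\,du$,
$$\int_0^1g^2=\int_{\mathbb R}fg=\ln2\sum_{k\in\mathbb Z}\int_0^\infty 2^ku\,e^{-(2^k+1)u}\,du=S\ln2,\qquad S:=\sum_{k\in\mathbb Z}\frac{2^k}{(2^k+1)^2}.$$
The rate $a$ has disappeared, and it remains to bound the number $S$.

The terms of $S$ are symmetric under $k\mapsto-k$. For $y=2^k$,
$$\frac{y}{(y+1)^2}<\frac{9y}{(3y+2)(3y+4)}=\frac6{3y+4}-\frac6{3(2y)+4}.$$
This telescopes, so the terms with $k\ge9$ sum to less than $6/(3\cdot2^9+4)=3/770$. Here are the terms with $1\le k\le8$ and this tail bound, each rounded up:

| Fraction | Upper bound |
|---|---|
| $2/9$ | 0.2222222223 |
| $4/25$ | 0.1600000000 |
| $8/81$ | 0.0987654321 |
| $16/289$ | 0.0553633218 |
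| $32/1089$ | 0.0293847567 |
| $64/4225$ | 0.0151479290 |
| $128/16641$ | 0.0076918455 |
| $256/66049$ | 0.0038759104 |
| $3/770$ | 0.0038961039 |
| **Sum** | **0.5963475217** |

Thus $S<\frac14+2(0.5963475217)=1.4426950434$, whereas $1/\ln2>1.4426950408$. It follows that
$$S\ln2-1<2.6\cdot10^{-9}\ln 2<2\cdot10^{-9}<12\varepsilon^2,$$
and (4) gives the claim. ∎

*Proof of Proposition 2.* Read the bitwise exclusive-or of $b$ and $b_j$ as the binary expansion of a number $V_j\in[0,1]$. The $V_j$ are independent and uniform. Counting leading zeros gives $\eta=\lfloor-\log V\rfloor$ almost surely, where $V=\min_jV_j$. With $u=1-2^{-t}$,
$$\mathbb E[-\log V]=\int_0^\infty\big(1-(1-2^{-t})^n\big)\,dt=\frac1{\ln2}\int_0^1\frac{1-u^n}{1-u}\,du=\frac{H_n}{\ln2}.$$
Since $\lfloor-t\rfloor=-t-1+\{t\}$ for non-integer $t$, we obtain
$$\mathbb E[\eta]=\frac{H_n}{\ln2}-1+\theta,\qquad\theta:=\mathbb E[\{\log V\}]\in[0,1]. \tag{5}$$

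For $n\ge2$, the density of $V$ on $[0,1]$ satisfies
$$n(1-v)^{n-1}\le ne^{-(n-1)v},$$
and the right side is $\frac n{n-1}$ times an exponential density. Integrate the nonnegative functions $\{\log v\}$ and $1-\{\log v\}$ against both sides. By Lemma 1, both $\theta$ and $1-\theta$ are at most $\frac n{n-1}(\frac12+\varepsilon)$. Hence
$$\Big|\theta-\frac12\Big|\le\varepsilon+\frac{1/2+\varepsilon}{n-1}\le\varepsilon+\frac{1.1}n .$$
The final bound is trivially true for $n=1$ as well. Combining it with (1), (5) and $1/\ln2<1.5$ gives
$$\Big|\mathbb E[\eta]-\log n-\Big(\frac\gamma{\ln2}-\frac12\Big)\Big|<\varepsilon+\frac3n .$$
As $\gamma/\ln2-\frac12=0.332746\ldots$, the proposition follows. ∎

Now fix the message and the encoder's predictions, and draw the longforms independently and uniformly, as in the analysis of [1]. They are almost surely distinct, and $U_i$ does not depend on them. If $U_i$ is empty, then $|y_i|=|A(r)|+1$. Otherwise, Proposition 2 gives
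$$\mathbb E[|y_i|]<|A(r)|+\log|U_i|+2.33276+\frac3{|U_i|}. \tag{6}$$

## V. Interval Selection Analysis

To choose the buckets, Hu and Tang pass to an idealized continuous model. Their calculation in that model can be shortened by scaling. It is not needed for Propositions 1 and 2.

### A. Notation and Assumptions

The rank $T$ of the next token has density $(\alpha-1)t^{-\alpha}$ on $[1,\infty)$, where $\alpha>1$. Buckets correspond to intervals $[s_k,\rho_ks_k)$ that partition $[1,\infty)$, and $K$ is the index of the interval containing $T$. With $d=c^{1/\alpha}$, the model replaces $|U_i|$ by the length $N_K$ of the widened interval, where
$$N_k=s_k(d^2\rho_k-d^{-2}).$$
The cost to be minimized is $H[K]+\mathbb E[\log N_K]$. We assume that $H[K]$ and $\mathbb E|\log N_K|$ are finite, as they are when the ratios $\rho_k$ are all equal.

### B. Computing Buckets

Given $K=k$, the variable $T/s_k$ has density proportional to $t^{-\alpha}$ on $[1,\rho_k)$. One integration by parts gives its differential entropy as $\phi(\rho_k)$, where
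$$\phi(\rho)=\log\frac{1-\rho^{1-\alpha}}{\alpha-1}+\frac{\alpha}{(\alpha-1)\ln2}-\frac{\alpha\rho^{1-\alpha}\log\rho}{1-\rho^{1-\alpha}}.$$
The chain rule reads $h[T]=H[K]+\mathbb E[\log s_K+\phi(\rho_K)]$. When this is subtracted from the cost, the terms $\log s_K$ cancel, leaving
$$H[K]+\mathbb E[\log N_K]=h[T]+2\log d+\log(\alpha-1)-\frac{\alpha}{(\alpha-1)\ln2}+\mathbb E[F(\rho_K)], \tag{7}$$
where
$$F(\rho)=\frac{\alpha\rho^{1-\alpha}\log\rho}{1-\rho^{1-\alpha}}+\log\frac{\rho-d^{-4}}{1-\rho^{1-\alpha}}.$$

The function $F$ is continuous on $(1,\infty)$ and tends to infinity at both ends, so it has a minimizer. The cost is least when every $\rho_k$ equals that minimizer. Adding $2.33276$ and the redundancy of $A$ to the minimum of (7) gives the final length formula of [1]. Identity (7) is exact within the model. As in [1], its use for a discrete alphabet is an approximation.

## VI. Conclusion and Future Work

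We have reproved both guarantees of the Hu–Tang algorithm: correct decoding under (2), and the length estimate for independent uniform longforms with its original constant. The main step is (4), which replaces the analysis of an oscillating function by a bound on one number.

This step does not recover the shape or exact amplitude of the oscillation, as the Fourier method does, but the guarantees require neither. It would be interesting to know how much independence among the longforms is needed for a bound as precise as (6).
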